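# Complete consistency of weighted regression estimators under negative dependence of limited order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complete consistency of the weighted estimator in fixed design regression, under the usual conditions on the weights. The errors form a centered triangular array stochastically dominated by a variable $X$. In the $n$th row, the orthant inequalities are required only for subfamilies of at most $m_n\ge2$ variables, and only up to a factor $M_n$. For moment functions that are doubling and at least quadratic, we give three conditions that together imply complete consistency. If consistency is to hold for all such arrays, two of the conditions are always necessary, and the third is necessary when the largest weight is of the order of the sum of the squared weights. Shen, Zhang and Volodin proved complete consistency for negatively superadditive dependent (NSD) errors, weights of size $O(n^{-r})$ and $E|X|^{1+1/r}<\infty$. We show that only subfamilies of size $m_n$ need be NSD, where $m_n/\log n\to\infty$ if $r<1$ and $m_n/\log\log n\to\infty$ if $r=1$. For arrays and nondecreasing $m_n$, these rates cannot be weakened. For widely orthant dependent rows with nondecreasing dominating coefficients, their theorem holds exactly when the coefficients are polynomially bounded.

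**Keywords** Complete consistency · Negatively superadditive dependence · Widely orthant dependence · Necessary and sufficient conditions

## 1 Introduction

Let $\{\varepsilon_{ni},1\le i\le n,n\ge1\}$ be an array of centered random variables and let $S_n=\sum_{i=1}^n w_{ni}\varepsilon_{ni}$ be weighted row sums. Following Hsu and Robbins (1947), we say that $S_n\to0$ completely if $\sum_nP(|S_n|>\theta)<\infty$ for every $\theta>0$. This paper asks how much negative dependence is needed for such convergence, and hence for the complete consistency of linear regression estimators. We begin with the dependence concepts.

**Definition 1.1** (cf. Hu 2000) A function $\phi$ on $\mathbb R^n$ is superadditive if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$ for all $\mathbf x,\mathbf y$. A random vector $\xi$ is negatively superadditive dependent (NSD) if $E\phi(\xi)\le E\phi(\xi^*)$ for every such $\phi$ for which both sides exist. Here $\xi^*$ has independent coordinates and the same marginals as $\xi$. We call $\xi$ *$m$-wise NSD* if each of its subvectors of length at most $m$ is NSD.

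**Definition 1.2** Let $m\ge2$ be an integer and let $M\ge1$. We write $(\xi_1,\dots,\xi_n)\in\mathcal D(m,M)$ if, for every index set $A$ with $|A|\le m$ and all real $x_i$,

$$
P(\xi_i>x_i,\ i\in A)\le M\prod_{i\in A}P(\xi_i>x_i),\qquad
P(\xi_i\le x_i,\ i\in A)\le M\prod_{i\in A}P(\xi_i\le x_i).\tag{1.1}
$$

Indicators of upper and lower orthants are superadditive, so $m$-wise NSD vectors belong to $\mathcal D(m,1)$. Negatively associated (NA) vectors, in the sense of Joag-Dev and Proschan (1983), are NSD by Christofides and Vaggelatou (2004). For $m\ge n$, Definition 1.2 gives the extended negatively dependent (END) vectors of Liu (2009) when $M$ is fixed. It gives the widely orthant dependent (WOD) vectors of Wang et al. (2013) when the dominating coefficient $M$ varies with $n$. Our $m$ bounds the size of a subfamily and is unrelated to the separation parameter in the notion of $m$-END variables.

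Pruitt (1966) treated independent identically distributed variables and Toeplitz weights of size $O(n^{-r})$ under a moment of order $1+1/r$. Rohatgi (1971) replaced identical distribution by stochastic domination. Shen et al. (2015) obtained the corresponding complete consistency theorem for NSD errors from a Rosenthal-type inequality. For independence of limited order, Szynal (1993) showed that the Hsu–Robbins theorem holds for quadruplewise independent variables and can fail for pairwise independent ones.

Our purpose is to replace the theorem of Shen et al. (2015) by a criterion that involves the weights, the moment condition, the order $m_n$ and the coefficient $M_n$ together. The criterion is always sufficient. Over the class of triangular arrays considered, it is also necessary in each of the following cases: the largest weight is of the order of the sum of the squared weights; $\inf_nM_n>1$; or $m_n/\log n\to\infty$. In contrast with Szynal's result, no fixed order of NSD suffices, although a slowly growing order does. Rosenthal-type inequalities of order above two fail in this range (Remark 2.1), so a different argument is required.

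Section 2 contains a tail inequality and the constructions used for the converse results. The criterion is proved in Sect. 3. In Sect. 4 we evaluate it for NSD, END, WOD and $m_n$-wise NSD errors.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. We write $I(\cdot)$ for an indicator, $|A|$ for the cardinality of a set $A$, and $x^\pm=\max(\pm x,0)$. Logarithms are natural.

## 2 Preliminaries

The first lemma records standard consequences of the orthant inequalities.

**Lemma 2.1** *Let $\xi=(\xi_1,\dots,\xi_n)\in\mathcal D(m,M)$.*

(i) *The vector $-\xi$ belongs to $\mathcal D(m,M)$, and so does $(f_1(\xi_1),\dots,f_n(\xi_n))$ for nondecreasing $f_1,\dots,f_n$.*

(ii) *If all $\xi_i\ge0$, then $E(a+\sum_i\xi_i)^k\le M\,E(a+\sum_i\xi_i^*)^k$ for $a\ge0$ and integers $1\le k\le m$.*

*Proof* By monotone limits, (1.1) holds for open and closed half-lines alike. This gives (i). For (ii), expand the power. Each monomial involves a set $A$ of at most $m$ indices, and

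$$
E\prod_{i\in A}\xi_i^{k_i}=\int_{(0,\infty)^A}P(\xi_i^{k_i}>y_i,\ i\in A)\,dy\le M\prod_{i\in A}E\xi_i^{k_i}.\qquad\square
$$

Bounding tails by product moments of low order is an idea of Schmidt et al. (1995); see also Panconesi and Srinivasan (1997) and Pelekis and Ramon (2015). In the next lemma we subtract the tangent line from the power. This produces a factor that is small when $M$ is close to one and the variance is small.

**Lemma 2.2** *Let $(Z_1,\dots,Z_n)\in\mathcal D(m,M)$ be centered, with $-c_i\le Z_i\le\tau$ and $\sum_ic_i\le1$. Put $V=\sum_iEZ_i^2$. Then for $z>0$ and integers $2\le k\le m$,*

$$
P\Big(\sum_iZ_i\ge z\Big)\le z^{-2}(1+z)^{2-k}\big[M\exp(k^2Ve^{k\tau})-1\big].\tag{2.1}
$$

*Proof* Let $S=\sum_iZ_i$ and $S^*=\sum_iZ_i^*$. We have $1+S=(1-\sum_ic_i)+\sum_i(c_i+Z_i)$, and $e^u\le1+u+u^2e^{k\tau}$ for $u\le k\tau$. Lemma 2.1 therefore gives

$$
E(1+S)^k\le M\,E(1+S^*)^k\le M\,Ee^{kS^*}\le M\exp(k^2Ve^{k\tau}).
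$$

The function $\psi(u)=(1+u)^k-1-ku$ is nonnegative on $[-1,\infty)$ and increasing on $[0,\infty)$, and $E\psi(S)=E(1+S)^k-1$. Since $(1+z)^{k-2}(1+2z)\ge1+kz$, we also have $\psi(z)\ge z^2(1+z)^{k-2}$. Markov's inequality for $\psi(S)$ gives (2.1). □

The next lemma shows that both $M-1$ and the variance are needed in (2.1).

**Lemma 2.3** *Let $m\ge2$, $M\ge1$ and $0<s\le1/2$, and let $a_1,\dots,a_N\ge0$ have sum $a>0$. There are vectors $\xi$ and $\xi'$ of $N$ symmetric $\pm1$-valued random variables such that $\xi\in\mathcal D(m,M)$, $\xi'$ is $m$-wise NSD, and*

$$
P\Big(\sum_ia_i\xi_i>\frac{sa}2\Big)\ge\frac s4\min\{1,(M-1)e^{-sm}\},\tag{2.2}
$$

$$
P\Big(\sum_ia_i\xi_i'>\frac{sa}2\Big)\ge\frac{s}{8N}\,e^{-2sm}.\tag{2.3}
$$

*Proof* Let $Q_u$ be the law of $N$ independent signs with mean $u$, and let $R=(Q_s+Q_{-s})/2$. Under $Q_s$ the sum $T=\sum_ia_ix_i$ has mean $sa$ and is at most $a$. Hence $Q_s(T>sa/2)\ge s/2$, and

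$$
R(T>sa/2)\ge s/4.\tag{2.4}
$$

Give $\xi$ the law $(1-\pi)Q_0+\pi R$, where $\pi=\min\{1,(M-1)e^{-sm}\}$. For $|A|\le m$, each of the events $\{\xi_i=1,i\in A\}$ and $\{\xi_i=-1,i\in A\}$ has probability at most $2^{-|A|}(1+\pi e^{sm})\le M2^{-|A|}$. Thus $\xi\in\mathcal D(m,M)$, and (2.2) follows from (2.4).

To construct $\xi'$, suppose first that $N$ is even. For a perfect matching $\mathcal M$ of $\{1,\dots,N\}$ and $0\le u\le s$, let $P_{\mathcal M,u}$ have density $\prod_{\{i,l\}\in\mathcal M}(1-ux_ix_l)$ with respect to $Q_0$. Let $\bar P$ be the average of $P_{\mathcal M,s}$ over all perfect matchings. Give $\xi'$ the law

$$
(1-\pi')\bar P+\pi'R,\qquad \pi'=e^{-2sm}/N\le1/2.
$$

Its marginals are symmetric, so its independent version has law $Q_0$.

Let $\phi$ be a superadditive function of the coordinates in a set $A$ with $|A|\le m$. For each pair $\{i,l\}\subset A$, define a function of the remaining coordinates in $A$ by

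$$
\phi_{il}=\frac14\sum_{x_i,x_l=\pm1}x_ix_l\,\phi(\mathbf x).
$$

Superadditivity gives $\phi_{il}\ge0$. Put $H=\sum_{\{i,l\}\subset A}\int\phi_{il}\,dQ_0$ and $F(u)=\int\phi\,dQ_u$. For $|u|\le s$,

$$
F''(u)=2\sum_{\{i,l\}\subset A}\int\phi_{il}\,dQ_u\le2(1+s)^mH.
$$

By Taylor's formula,

$$
\int\phi\,dR-F(0)\le s^2e^{sm}H.\tag{2.5}
$$

In $\int\phi\,dP_{\mathcal M,u}$, the factors belonging to pairs not contained in $A$ integrate to one. At most $m/2$ factors remain, and each is at least $1-s\ge e^{-2s}$. Therefore

$$
\frac d{du}\int\phi\,dP_{\mathcal M,u}\le-e^{-sm}\sum_{\{i,l\}\in\mathcal M,\ \{i,l\}\subset A}\int\phi_{il}\,dQ_0.
$$

A given pair lies in a proportion $1/(N-1)$ of the matchings. Integrating over $[0,s]$ and averaging over $\mathcal M$, we obtain

$$
\int\phi\,d\bar P-F(0)\le-se^{-sm}H/N.\tag{2.6}
$$

By (2.5) and (2.6),

$$
E\phi(\xi')-F(0)\le\frac{se^{-sm}H}{N}\,(s+\pi'-1)\le0.
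$$

So $\xi'$ is $m$-wise NSD, and (2.4) gives (2.3) with $4N$ in place of $8N$. If $N$ is odd, add a coordinate of weight zero and delete it afterwards. □

**Remark 2.1** Take $a_i=1$ and $s=1/m$ in (2.3). Then $E|\sum_i\xi_i'|^q\ge c_qN^{q-1}m^{-q-1}$, whereas a Rosenthal-type inequality would give $O(N^{q/2})$. Hence, if $m=N^{o(1)}$, no such inequality of order $q>2$ holds for $m$-wise NSD vectors with a constant independent of $N$.

A second construction allows several large errors to occur together.

**Lemma 2.4** *Let $0<q\le e^{-2}$ and $\kappa q\le1$. Let $B_1,\dots,B_\kappa$ be disjoint nonempty subsets of $\{1,\dots,n\}$ with $q^{1-|B_l|}\le M$, and let $E_1,\dots,E_\kappa$ be disjoint events of probability $q$. Put $\zeta_i=I(E_l)$ for $i\in B_l$, and $\zeta_i=0$ for the other indices. Then $\zeta\in\mathcal D(m,M)$ for every $m$. If $M=1$, then $\zeta$ is NSD.*

*Proof* It suffices to consider nonempty $A\subset\bigcup_lB_l$. The event $\{\zeta_i=1,i\in A\}$ is empty unless $A$ lies in one block, and then its probability is $q\le Mq^{|A|}$.

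Let $j=\max_l|B_l|$ and suppose that $A$ meets $k$ blocks. Then $P(\zeta_i=0,i\in A)=1-kq\le(1-q)^k$ and $|A|\le kj$. Hence

$$
\frac{P(\zeta_i=0,\ i\in A)}{(1-q)^{|A|}}\le(1-q)^{-k(j-1)}\le e^{2kq(j-1)}\le e^{2(j-1)}\le q^{1-j}\le M.
$$

If $M=1$, the blocks are singletons and the nonzero coordinates form part of a multinomial vector. Such vectors are NA (Joag-Dev and Proschan 1983), and hence NSD. □

Finally we specify the class of errors. By a *moment function* we mean a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ such that

$$
t^2=O(\Phi(t))\quad\text{and}\quad\Phi(2t)=O(\Phi(t))\qquad(t\to\infty).\tag{2.7}
$$

The second condition implies that $\Phi(t)=o(t^p)$ for some integer $p$.

**Definition 2.1** Fix integers $m_n\ge2$, numbers $M_n\ge1$ and a moment function $\Phi$. An array $\{\varepsilon_{ni}\}$ of centered random variables is *admissible* if its $n$th row belongs to $\mathcal D(m_n,M_n)$ for each $n$, and there is a random variable $X$ with

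$$
P(|\varepsilon_{ni}|>t)\le CP(|X|>t)\ \text{ for all }n,\ i\text{ and }t\ge0,\qquad E\Phi(|X|)<\infty.\tag{2.8}
$$

## 3 A criterion for complete consistency in the nonparametric regression model

Let $g$ be an unknown real function on a compact set $\mathcal X\subset\mathbb R^d$. At known points $x_{ni}\in\mathcal X$ we observe

$$
Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad1\le i\le n,
$$

and we estimate $g(x)$ by $g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}$, with nonrandom weights.

Estimators of this form go back to Stone (1977). For fixed designs, see Georgiev (1988) for independent errors and Liang and Jing (2005) for NA errors. Consistency under WOD errors was studied by Shen (2013), Wang et al. (2014), Chen et al. (2023) and Zhu et al. (2024). Chen and Sung (2021) proved general complete convergence theorems for weighted WOD sums. These works impose the orthant inequalities on subfamilies of every size. To our knowledge, they do not determine which growth of the dominating coefficients is necessary.

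Fix a continuity point $x$ of $g$ and write $w_{ni}=W_{ni}(x)$. From now on we assume the usual conditions:

- (a) $\sum_iw_{ni}\to1$;
- (b) $\sum_i|w_{ni}|\le L$ for all $n$, where $L\ge1$ is a constant;
- (c) $\sum_i|w_{ni}|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

Put

$$
w_n=\max_i|w_{ni}|,\qquad v_n=\sum_iw_{ni}^2\le Lw_n\le L^2.
$$

Theorem 3.3 of Shen et al. (2015) concerns rows distributed as the initial segments of a centered NSD sequence that is stochastically dominated by $X$. It states that $w_n=O(n^{-r})$ and $E|X|^{1+1/r}<\infty$ imply

$$
g_n(x)\to g(x)\quad\text{completely}.\tag{3.1}
$$

Condition (a) forces $r\le1$ in that statement.

Our criterion uses a packing number. For $t\ge2$, let $\nu_n(t)$ be the largest number of pairwise disjoint sets $A\subset\{1,\dots,n\}$ such that

$$
t^{|A|-1}\le M_n\qquad\text{and}\qquad t\sum_{i\in A}|w_{ni}|\ge1.\tag{3.2}
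$$

Roughly, the first inequality allows all errors indexed by $A$ to reach the level $t$ together, and the second says that this would spoil the estimate. Clearly $\nu_n(t)\le\min(n,Lt)$. When $M_n<t$, $\nu_n(t)$ is the number of $i$ with $|w_{ni}|\ge1/t$, a counting function of the kind used by Jamison et al. (1965).

**Theorem 3.1** *Assume* (a)–(c). *Fix integers $m_n\ge2$, numbers $M_n\ge1$ and a moment function $\Phi$, and consider the conditions*

$$
\sum_{n=1}^\infty\nu_n(t)=O(\Phi(t))\quad\text{as }t\to\infty,\tag{H1}
$$

$$
\sum_{n=1}^\infty(M_n-1)e^{-\delta m_n}<\infty\quad\text{for all }\delta>0,\tag{H2}
$$

$$
\sum_{n=1}^\infty v_ne^{-\delta m_n}<\infty\quad\text{for all }\delta>0.\tag{H3}
$$

(i) *If* (H1)–(H3) *hold, then* (3.1) *holds for every admissible array.*

(ii) *If* (3.1) *holds for every admissible array, then* (H1) *and* (H2) *hold. If in addition $w_n=O(v_n)$, then* (H3) *holds. When $M_n\equiv1$, it is enough to assume* (3.1) *for the admissible arrays whose rows are $m_n$-wise NSD.*

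*Proof* For each $a>0$, conditions (a)–(c) give

$$
|Eg_n(x)-g(x)|\le L\sup_{\|x'-x\|\le a}|g(x')-g(x)|+o(1).
$$

So $Eg_n(x)\to g(x)$, and (3.1) is equivalent to the complete convergence of $S_n=\sum_iw_{ni}\varepsilon_{ni}$ to zero. Fix an integer $p$ with $\Phi(t)=o(t^p)$. Steps 1–3 prove (i), and in them we discard finitely many rows whenever convenient. Steps 4 and 5 prove (ii).

*Step 1: a scale for each row.* Put

$$
j_n(t)=1+\Big\lfloor\frac{\log M_n}{\log t}\Big\rfloor,\qquad\sigma_n(j)=\max_{|A|\le j}\sum_{i\in A}|w_{ni}|.
$$

The first inequality in (3.2) means that $|A|\le j_n(t)$. Thus $\nu_n(t)\ge1$ if and only if $t\sigma_n(j_n(t))\ge1$.

Choose $t_0\ge2$ so large that, for $t\ge t_0$, the bounds in (2.7) and (H1) are in force and $\sum_n\nu_n(t)\le t^p$. Let $h_n$ be the least of the numbers $t_0,2t_0,4t_0,\dots$ at which $\nu_n$ is positive. It exists for large $n$ by (a). At most $(2^lt_0)^p$ rows have $h_n=2^lt_0$. Hence

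$$
|\{n:h_n\le t\}|\le2t^p,\qquad h_n\to\infty,\qquad\sum_nh_n^{-p-1}<\infty.\tag{3.3}
$$

We may assume that $h_n>\max(t_0,2p)$. Write $j_n=j_n(h_n)$. Since $\nu_n(h_n/2)=0$ and $j_n(h_n/2)\ge j_n$,

$$
M_n<h_n^{j_n},\qquad 1/h_n\le\sigma_n(j_n)<2/h_n.\tag{3.4}
$$

Let $J_n$ consist of $\min(j_n,n)$ indices with the largest values of $|w_{ni}|$. Then

$$
\sum_{i\in J_n}|w_{ni}|<\frac2{h_n},\qquad|w_{ni}|<\frac2{j_nh_n}\quad(i\notin J_n).\tag{3.5}
$$

*Step 2: the large errors.* For $u\ge0$ define

$$
d_{ni}(u)=\min(u|w_{ni}|,1)\,I(u>h_n,\ u|w_{ni}|>1/j_n),\qquad D_n(u)=\sum_id_{ni}(u).
$$

We claim that

$$
\sum_nD_n(u)\le C\Phi(u)\qquad(u\ge0).\tag{3.6}
$$

The left side vanishes for $u\le t_0$, so let $u>t_0$. By (3.3), at most $2u$ rows satisfy $h_n^p<u$. As $D_n(u)\le Lu$, these rows contribute at most $2Lu^2$.

Now consider a row with $h_n<u\le h_n^p$. Put $t=2pu$ and $j'=j_n(t)$. Since $t\le h_n^{2p}$,

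$$
2pj'>\frac{\log M_n}{\log h_n}\ge j_n-1,
$$

so $j_n\le2pj'$. Consequently $t\sigma_n(j')\ge u\sigma_n(j_n)>1$, and $\nu_n(t)\ge1$.

For each $i$ with $d_{ni}(u)>0$, the number $\min(t|w_{ni}|,1)$ lies in $[1/j',1]$ and is at least $d_{ni}(u)$. Collect these numbers into successive groups, closing a group as soon as its sum reaches one. A closed group has at most $j'$ members and sum less than two, and its index set satisfies (3.2). The numbers left over have sum less than one. Therefore

$$
D_n(u)\le2\nu_n(t)+1\le3\nu_n(2pu).
$$

Summing over $n$ and using (H1) and (2.7) proves (3.6).

Indices with $w_{ni}=0$ are omitted from now on. For $\eta>0$ put

$$
y_{ni}=\eta\max\Big\{h_n,\frac1{j_n|w_{ni}|}\Big\},\qquad U_n=\sum_i|w_{ni}|\,\varepsilon_{ni}I(\varepsilon_{ni}>y_{ni}).
$$

If $U_n>\eta$, then $\sum_id_{ni}(|\varepsilon_{ni}|/\eta)\ge1$. Each $d_{ni}$ is nondecreasing and vanishes near zero. Markov's inequality, (2.8), (3.6) and (2.7) give

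$$
\sum_nP(U_n>\eta)\le C\,E\sum_nD_n(|X|/\eta)\le C\,E\Phi(|X|/\eta)<\infty.\tag{3.7}
$$

*Step 3: the truncated errors.* The array $\{-\varepsilon_{ni}\}$ is also admissible, and $w_{ni}=w_{ni}^+-w_{ni}^-$. It therefore suffices to prove that

$$
\sum_nP\Big(\sum_ia_{ni}\varepsilon_{ni}>3\theta\Big)<\infty\tag{3.8}
$$

whenever $0\le a_{ni}\le|w_{ni}|$ and $0<\theta<1$.

By (2.7) and (2.8), $\sup_{n,i}E\varepsilon_{ni}^2<\infty$. Choose $\beta\ge1$ such that $E(-\beta-\varepsilon_{ni})^+\le\theta/L$ for all $n$ and $i$. Then set

$$
b=L(\beta+1),\quad\delta=\log\Big(1+\frac\theta b\Big),\quad K=\frac{2(p+2)}\delta,\quad\eta=\min\Big\{\frac\theta4,\frac\delta8,\frac1{8K}\Big\}.
$$

Define

$$
\xi_{ni}=\max\{-\beta,\min(\varepsilon_{ni},y_{ni})\},\qquad Z_{ni}=a_{ni}(\xi_{ni}-E\xi_{ni})/b.
$$

We have $E\xi_{ni}\le\theta/L$. By (3.5),

$$
\sum_{i\in J_n}|w_{ni}|y_{ni}\le3\eta,\qquad|w_{ni}|y_{ni}\le2\eta/j_n\quad(i\notin J_n).
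$$

Since $\varepsilon_{ni}\le\xi_{ni}+\varepsilon_{ni}I(\varepsilon_{ni}>y_{ni})$, it follows that

$$
\sum_ia_{ni}\varepsilon_{ni}\le U_n+3\eta+\theta+b\sum_{i\notin J_n}Z_{ni}.
$$

In view of (3.7), it remains to show that $P_n=P(\sum_{i\notin J_n}Z_{ni}\ge\theta/b)$ is summable.

For large $n$ we have $\beta\le\eta h_n\le y_{ni}$, so that $\xi_{ni}-E\xi_{ni}\le2y_{ni}$. As $b\ge2$,

$$
-|w_{ni}|/L\le Z_{ni}\le2\eta/j_n\qquad(i\notin J_n).
$$

Moreover, $|\xi_{ni}|\le|\varepsilon_{ni}|$, and so (3.5) and (b) give

$$
V_n:=\sum_{i\notin J_n}EZ_{ni}^2\le C\min\Big\{v_n,\frac1{j_nh_n}\Big\}.\tag{3.9}
$$

Let $k_n=\min\{m_n,\lceil Kj_n\log h_n\rceil\}$. For large $n$ we have $2\le k_n\le2Kj_n\log h_n$. Lemmas 2.1 and 2.2 yield

$$
P_n\le Ce^{-\delta k_n}(M_ne^{\Lambda_n}-1),\qquad\Lambda_n=k_n^2V_ne^{2\eta k_n/j_n}.\tag{3.10}
$$

By (3.9) and $4K\eta\le1/2$, for large $n$,

$$
\Lambda_n\le Ck_nh_n^{4K\eta-1}\log h_n\le k_nh_n^{-1/3}\le\delta k_n/2.\tag{3.11}
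$$

There are three cases.

If $k_n<m_n$, then $k_n\ge Kj_n\log h_n$. By (3.4), (3.10) and (3.11),

$$
P_n\le CM_ne^{-\delta k_n/2}\le Ch_n^{j_n-(p+2)j_n}\le Ch_n^{-p-1}.
$$

If $k_n=m_n$ and $M_n\ge2$, then

$$
P_n\le CM_ne^{-\delta m_n/2}\le C(M_n-1)e^{-\delta m_n/2}.
$$

If $k_n=m_n$ and $M_n<2$, then $j_n=1$. By (3.11), $\Lambda_n\le2Kh_n^{-1/3}\log h_n\le1$ for large $n$. Using (3.9) and $2\eta\le\delta/4$, we get

$$
M_ne^{\Lambda_n}-1\le M_n-1+4\Lambda_n\le M_n-1+Cv_nm_n^2e^{\delta m_n/4}.
$$

Thus in every case

$$
P_n\le Ch_n^{-p-1}+C(M_n-1+v_n)e^{-\delta m_n/2}.
$$

This is summable by (3.3), (H2) and (H3). Hence (3.8) holds, and (i) is proved.

*Step 4: necessity of* (H1). Suppose that (H1) fails. Since $\nu_n(t)\le n$, any finite set of rows makes a bounded contribution to $\sum_n\nu_n(t)$. We can therefore choose inductively an increasing sequence $t_l\ge2^l$, $l\ge1$, and disjoint finite sets $R_l$ of rows such that, with $q_l=2^{-l}/\Phi(t_l)$,

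$$
\sum_{n\in R_l}\nu_n(t_l)\ge\frac1{q_l},\qquad q_l\ge t_l^{-p-1},\qquad Lt_lq_l\le\frac1{4(p+1)}.\tag{3.12}
$$

The last two inequalities hold once $t_l$ is large enough, by (2.7) and the choice of $p$. The last one implies $q_l\le e^{-2}$ and $\sum_lq_l<1$.

Let $n\in R_l$. Take $\kappa_n=\min\{\nu_n(t_l),\lfloor1/q_l\rfloor\}$ disjoint sets $A$ satisfying (3.2) with $t=t_l$. Split each $A$ into at most $p+1$ parts of size at most $\lceil|A|/(p+1)\rceil$, and split each part according to the sign of $w_{ni}$. One of the resulting sets $B\subset A$ satisfies

$$
t_l\Big|\sum_{i\in B}w_{ni}\Big|\ge\frac1{2(p+1)},\qquad q_l^{1-|B|}\le t_l^{(p+1)(|B|-1)}\le t_l^{|A|-1}\le M_n.
$$

Apply Lemma 2.4 to these $\kappa_n$ sets with $q=q_l$, and put $\varepsilon_{ni}=t_l(\zeta_i-E\zeta_i)$. Let the errors vanish in rows with $\kappa_n=0$ and in rows outside $\bigcup_lR_l$. The $n$th row belongs to $\mathcal D(m_n,M_n)$, and it is NSD if $M_n=1$.

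For $n\in R_l$ we have $|\varepsilon_{ni}|\le t_l$ and $P(|\varepsilon_{ni}|>1)\le q_l$. Let $X$ equal $t_l$ with probability $q_l$, $l\ge1$, and equal $1$ otherwise. Then $X$ dominates the array and $E\Phi(X)\le\Phi(1)+1$. So the array is admissible.

On each of the $\kappa_n$ disjoint events of Lemma 2.4,

$$
|S_n|\ge\frac1{2(p+1)}-Lt_lq_l\ge\frac1{4(p+1)}.
$$

By (3.12), for every $l$,

$$
\sum_{n\in R_l}P\Big(|S_n|\ge\frac1{4(p+1)}\Big)\ge q_l\sum_{n\in R_l}\kappa_n\ge q_l\lfloor1/q_l\rfloor\ge\frac12.
$$

Hence (3.1) fails.

*Step 5: necessity of* (H2) *and* (H3). The arrays in this step are bounded by one, so they satisfy (2.8).

If (H2) fails, then $\sum_n(M_n-1)e^{-sm_n}=\infty$ for some $s\in(0,1/2]$. By (a), the positive weights in row $n$ have sum at least $1/2$ for large $n$. Place the vector $\xi$ of Lemma 2.3 on their indices and zeros elsewhere. By (2.2),

$$
P(S_n>s/4)\ge\frac s4\min\{1,(M_n-1)e^{-sm_n}\},
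$$

which is not summable.

Finally, suppose that $v_n\ge c_0w_n>0$ for large $n$ and that (H3) fails. Then $\sum_nv_ne^{-2sm_n}=\infty$ for some $s\in(0,1/2]$. Let $I_n=\{i:|w_{ni}|\ge v_n/(2L)\}$. The indices outside $I_n$ contribute at most $v_n/2$ to $v_n$, so

$$
\sum_{i\in I_n}|w_{ni}|\ge\frac{v_n}{2w_n}\ge\frac{c_0}2,\qquad|I_n|\le\frac{2L^2}{v_n}.\tag{3.13}
$$

Choose a subset of $I_n$ on which the weights have one sign and total modulus at least $c_0/4$. Place the vector $\xi'$ of Lemma 2.3 on this subset and zeros elsewhere. The row is $m_n$-wise NSD, and (2.3) gives

$$
P(|S_n|>c_0s/8)\ge\frac{s}{16L^2}\,v_ne^{-2sm_n}.
$$

This is not summable, and (ii) is proved. □

**Remark 3.1** Since $v_n\le L^2$, condition (H3) follows from (H2) when $\inf_nM_n>1$, and it is automatic when $m_n/\log n\to\infty$. In these two cases (H1)–(H3) are necessary and sufficient for arbitrary weights satisfying (a)–(c). In the remaining cases we have proved the necessity of (H3) only when $w_n=O(v_n)$. This restriction holds for the nearest neighbor estimator, which gives weight $1/k_n$ to each of $k_n$ design points, because there $w_n=v_n=1/k_n$.

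**Remark 3.2** The arrays constructed in Steps 4 and 5 need not be initial segments of one sequence, and (ii) is a statement about triangular arrays. This is the natural setting when $m_n\to\infty$: if the first $n$ terms of a sequence are $m_n$-wise NSD for every $n$, then the whole sequence is NSD.

**Remark 3.3** The proof also covers errors with bounded moments. Suppose that $\sup_nM_n<\infty$ and that (H2) and (H3) hold. In place of (2.8) and (H1), assume that for some $\alpha>2$,

$$
\sup_{n,i}E|\varepsilon_{ni}|^\alpha<\infty,\qquad\sum_n\sum_i|w_{ni}|^\alpha<\infty.
$$

Then (H1) holds with $\Phi(t)=t^\alpha$, so Step 1 applies, and $j_n=1$ for large $n$. The estimate (3.7) is replaced by

$$
P(U_n>\eta)\le\sum_iP(|w_{ni}\varepsilon_{ni}|>\eta)\le C\sum_i|w_{ni}|^\alpha.
$$

Step 3 is unchanged, and (3.1) follows. Since $\sum_i|w_{ni}|^\alpha\le v_n^{\alpha/2}$, this contains Theorem 3.1 of Shen et al. (2015) for exponents above two.

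## 4 Exact conditions for NSD, END and WOD errors

Conditions (a)–(c) remain in force. We first take the full order of dependence and allow arbitrary weights.

**Corollary 4.1** *Let $\Phi$ be a moment function. The following are equivalent:*

(i) $|\{(n,i):|w_{ni}|\ge1/t\}|=O(\Phi(t))$ *as $t\to\infty$;*

(ii) (3.1) *holds for every centered array that satisfies* (2.8) *and has END rows with a common constant $M$;*

(iii) (3.1) *holds for every centered array that satisfies* (2.8) *and has NSD rows.*

*Proof* Take $m_n=\max(n,2)$ and $M_n=M$. Then (H2) and (H3) hold, and for $t>M$ the left side of (i) equals $\sum_n\nu_n(t)$. So (i) implies (ii) by Theorem 3.1(i). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.1(ii) with $M=1$. □

For example, suppose that one weight in row $n$ is of order $n^{-1/3}$ and the others are $O(n^{-1/2})$. Then a third moment suffices, while the condition on the largest weight asks for a fourth. For independent errors, the sufficiency in Corollary 4.1 is close to what classical methods give; compare Pruitt (1966) and Li et al. (1995).

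We next determine for which $m_n$ and $M_n$ the theorem of Shen et al. (2015) remains true. Let $0<r\le1$. We call the weights *regular of order $r$* if $w_n=O(n^{-r})$ and $v_n\ge cn^{-r}$ for large $n$. Equal weights on $\lfloor n^r\rfloor$ design points are an example.

**Corollary 4.2** *Let $0<r\le1$, $w_n=O(n^{-r})$ and $\Phi(t)=t^{1+1/r}$. Then* (3.1) *holds for every admissible array if*

$$
\log M_n=O(\log n)\quad\text{and}\quad\sum_{n=1}^\infty(M_n-1+n^{-r})e^{-\delta m_n}<\infty\ \text{ for all }\delta>0.\tag{4.1}
$$

*If the weights are regular of order $r$ and $M_n$ is nondecreasing, then* (4.1) *is also necessary.*

*Proof* From (3.2) and $w_n=O(n^{-r})$,

$$
\nu_n(t)\le Lt\,I\big(n^r\le Ctj_n(t)\big).\tag{4.2}
$$

Assume (4.1), and let $t\ge e$ and $\nu_n(t)\ge1$. Then $n^r\le Ct(1+\log n/\log t)$. This gives first $n^{r/2}\le Ct$, then $\log n\le C\log t$, and finally $n^r\le Ct$. Hence $\sum_n\nu_n(t)\le Ct^{1+1/r}$, which is (H1). Conditions (H2) and (H3) follow from (4.1) and $v_n=O(n^{-r})$.

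Now let the weights be regular of order $r$, and assume (3.1) for every admissible array. The series in (4.1) converges by Theorem 3.1(ii). By (3.13), there is $c_1\in(0,1]$ such that, for large $n$, at least $c_1n^r$ weights have modulus at least $c_1n^{-r}$. Divide their indices into groups of size $\lceil n^r/(c_1t)\rceil$. This shows that, for some $c_2>0$ and all large $t$,

$$
\nu_n(t)\ge c_2t\qquad\text{whenever }\ t\le n^r\le c_1tj_n(t).\tag{4.3}
$$

Suppose that $\log M_N/\log N\to\infty$ along a subsequence. Fix an integer $\rho\ge2$ and put $t=N^r$. For $N\le n\le\rho N$, monotonicity of $M_n$ gives $j_n(t)\ge\log M_N/(r\log N)$, which eventually exceeds $\rho^r/c_1$. By (4.3),

$$
\sum_n\nu_n(t)\ge c_2(\rho-1)t^{1+1/r}.
$$

As $\rho$ is arbitrary, this contradicts (H1). □

The choice $m_n=\max(n,2)$, $M_n=1$ recovers Theorem 3.3 of Shen et al. (2015). With the same $m_n$ and nondecreasing $M_n$, we see that their statement extends to WOD rows exactly when $M_n$ is polynomially bounded. Keeping $M_n=1$ and lowering $m_n$ gives the following thresholds.

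**Corollary 4.3** *Let $0<r\le1$, $w_n=O(n^{-r})$ and $\Phi(t)=t^{1+1/r}$. Then* (3.1) *holds for every centered array that satisfies* (2.8) *and has $m_n$-wise NSD rows, provided that*

$$
\frac{m_n}{\log n}\to\infty\ \text{ if }r<1,\qquad\frac{m_n}{\log\log n}\to\infty\ \text{ if }r=1.\tag{4.4}
$$

*If the weights are regular of order $r$ and $m_n$ is nondecreasing, then* (4.4) *is also necessary, even for errors bounded by one.*

*Proof* Under (4.4), $e^{-\delta m_n}$ is eventually at most $n^{-2}$ if $r<1$, and at most $(\log n)^{-2}$ if $r=1$. So Corollary 4.2 applies with $M_n=1$.

Conversely, Step 5 shows that consistency for errors bounded by one forces $\sum_nn^{-r}e^{-\delta m_n}<\infty$ for every $\delta>0$. Put $s_n=\sum_{l\le n}l^{-r}$. Since $m_n$ is nondecreasing, $s_ne^{-\delta m_n}$ is bounded for every $\delta>0$. Hence $m_n/\log s_n\to\infty$, which is (4.4). □

When the dominating coefficients grow faster than every power, Theorem 3.1 identifies the moment condition that replaces $E|X|^{1+1/r}<\infty$.

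**Corollary 4.4** *Let $0<\gamma<r\le1$, $w_n=O(n^{-r})$, $M_n=\exp(n^\gamma)$ and $m_n/n^\gamma\to\infty$, and let $\Phi$ be a moment function. Then* (3.1) *holds for every admissible array if*

$$
t\Big(\frac t{\log t}\Big)^{1/(r-\gamma)}=O(\Phi(t))\qquad(t\to\infty).\tag{4.5}
$$

*If the weights are regular of order $r$, then* (4.5) *is also necessary.*

*Proof* Conditions (H2) and (H3) hold because $m_n/n^\gamma\to\infty$. Put $T=(t/\log t)^{1/(r-\gamma)}$, so that $t^{1/r}=o(T)$. We have

$$
n^\gamma/\log t\le j_n(t)\le1+n^\gamma/\log t.
$$

By (4.2), only rows with $n\le CT$ contribute to $\sum_n\nu_n(t)$, and this sum is at most $CtT$. For regular weights, (4.3) applies whenever $t^{1/r}\le n\le c_1^{1/(r-\gamma)}T$, so the sum is also at least $ctT$ for large $t$. Both assertions now follow from Theorem 3.1. □
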